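# Conditional $\ell_p$ Regression Without Sparsity, With Optimal Blow-Up for $\ell_1$

Claude

*Autonomous unpublished manuscript*

## Abstract

In conditional linear regression, some $k$-DNF condition on $n$ Boolean attributes has probability at least $\mu$, and some linear predictor has small $\ell_p$ loss wherever the condition holds. We must find a comparably large segment and predict well on it. Hainline, Juba, Le and Woodruff did so with an $\tilde O(n^{k/2})$ blow-up of the loss, in time exponential in the sparsity of the predictor. They asked whether this running time is necessary and how small the blow-up can be.

We study both questions when each term of the output condition may carry its own predictor. We give a distribution-free algorithm that runs in time polynomial in the dimension, needs no sparsity, covers probability $(1-\eta)\mu$, and has blow-up $\tilde O(n^{k/3})$ whichever applicable predictor is used on each example. We then prove that for the $\ell_1$ loss the exponent $k/3$ is optimal for every $k$, under the randomized Exponential Time Hypothesis. For $k=1$ it remains optimal when the learner may order its rules.

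## 1 Introduction

A hospital may find that no linear model predicts an outcome well for all of its patients, although one does for a sizable group with a short description. Finding the group is hard because it and the model are each defined in terms of the other.

Juba (2017) formalized this as *conditional linear regression*. An example consists of Boolean attributes $\vec X\in\{0,1\}^n$, real attributes $\vec Y\in\mathbb R^d$ and a target $Z$. We are promised a $k$-DNF $c^*$ of probability at least $\mu$ on which some predictor $\langle \vec a^*,\vec Y\rangle$ has loss at most $\epsilon$.

Hainline et al. (2018) find a condition of probability $(1-\eta)\mu$ with loss $\tilde O(n^{k/2})\epsilon$. Their method enumerates candidate predictors, so it is efficient only if $\vec a^*$ has $O(1)$ nonzero entries. They left open whether this restriction can be lifted, and they had no lower bound on the blow-up.

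Lifting the restriction requires some relaxation. If each example in a sample has its own Boolean attribute, then finding a large condition and a single predictor with zero loss means satisfying many equations of a linear system. That is NP-hard to approximate (Guruswami and Raghavendra, 2009). We keep the $k$-DNF condition and let each of its terms have its own linear predictor. We call the result a *rule set*. On an example where several rules apply, we charge the loss of the worst one.

For rule sets we obtain matching bounds:

1. Theorem 5 gives blow-up $\tilde O(n^{k/3})$ in polynomial time, for every $p\ge1$, every dimension and every bounded distribution.
2. Theorem 8 shows that for $p=1$, no polynomial-time algorithm has blow-up $n^{k/3-\xi}$ for a fixed $\xi>0$, unless the randomized Exponential Time Hypothesis (ETH) fails.

More precisely, the algorithm competes with the best rule set, while the lower bound holds even when a single predictor is good on almost the whole distribution. For $k=1$, the lower bound also covers *rule lists*, in which the first applicable rule makes the prediction. The algorithm extends to reference classes (Corollary 7). The two proofs also determine the approximability of depth-four Minimum Monotone Satisfying Assignment (MMSA) in terms of its number of AND gates (Corollary 13).

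### 1.1 Relationship to other work

Calderon et al. (2020) and Juba and Liang (2021) recover a single dense predictor. They need assumptions on the distribution of the real attributes, such as similar covariances across terms or bounded moments. Juba and Li (2020) improve the search for $k$-DNF reference classes. Rules with their own linear models are a standard representation in applied work (Holmes et al., 1999).

Once a predictor is fixed, choosing among $N$ terms is a partial Red-Blue Set Cover problem. The factor $\sqrt N$ in Hainline et al. comes from Peleg (2007) and Zhang et al. (2017). Chlamtáč, Makarychev and Vakilian (2023) improved this to $\tilde O(N^{1/3})$. They also obtained that ratio for depth-four MMSA, with $N$ counting all gates and variables. Their lower bound for Red-Blue Set Cover is $N^{1/4-\xi}$, and it rests on the average-case Dense versus Random conjecture (Chlamtáč et al., 2017).

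Our algorithm follows their plan of paying for the heavily shared examples, guessing one more example, and solving a local linear program. That plan assumes that we know which examples are costly for each term. In our problem this depends on the unknown predictor, so we use dual prices in place of those incidences.

Our reduction uses random views of a formula, as in birthday repetition (Aaronson et al., 2014). Its closest predecessor is the ETH-hardness of 2-CSPs due to Dinur and Manurangsi (2018), who also derive consistency of two views from many short walks between them. Shrinking an alphabet by coding or hashing is a standard PCP technique (Moshkovitz and Raz, 2010). To reach the exponent $1/3$, we need soundness against lists of labels that are almost as large as the hashed alphabet.

## 2 Preliminaries

Throughout, $k$ and $p$ are constants, $\log$ has base two, and $\|\cdot\|$ without a subscript is the $\ell_1$ norm.

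### 2.1 Rule sets and the regression task

**Definition 1 (Rules).** A *rule* is a pair $(T,\vec a)$, where $T$ is a conjunction of at most $k$ literals and $\vec a\in\mathbb R^d$. It *fires* on $(\vec x,\vec y,z)$ if $T(\vec x)=1$, and its loss there is $|\langle\vec a,\vec y\rangle-z|^p$. The *condition* of a collection of rules is the OR of their terms. The loss of a *rule set* on an example is the largest loss of a rule that fires. The loss of a *rule list* is that of the first rule that fires. Both are zero if no rule fires.

An upper bound on the loss of a rule set holds for every ordering of its rules. By convexity it also holds for every average of the rules that fire. A $k$-DNF with a single predictor is a special rule set. We may always assume that there is at most one rule per term.

**Definition 2 (Conditional $\ell_p$ regression by rules).** We are given $\mu,\eta,\delta\in(0,1)$ and $b,\epsilon>0$, together with i.i.d. examples satisfying $\|\vec Y\|_2\le b$ and $|Z|\le b$. Some rule set, with predictors of Euclidean norm at most $b$, has a condition of probability at least $\mu$ and conditional expected loss at most $\epsilon$. With probability $1-\delta$, we must output rules whose condition has probability at least $(1-\eta)\mu$ and whose conditional expected loss is at most $\alpha\epsilon$. We call $\alpha$ the *blow-up*.

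In the *reference class* version, both conditions must also accept a given point $\vec x^*$. Polynomial time means polynomial in $n,d,b,1/\epsilon,1/\mu,1/\eta$ and $\log(1/\delta)$.

### 2.2 Polyhedral partial cover

On a sample, the task becomes a case of the following problem.

**Definition 3 (Polyhedral partial cover).** We are given subsets $T_1,\dots,T_N$ of a finite ground set, with $N\geq 2$. We are also given nonempty, upward closed polyhedra $\mathcal K_1,\dots,\mathcal K_N\subseteq\mathbb R^m_{\ge0}$, described by linear inequalities that may use auxiliary variables. A *solution* is a pair $(F,v)$ with $F\subseteq[N]$, $v\ge0$, and $v\in\mathcal K_j$ for all $j\in F$. Its *cost* is $\|v\|$ and its *coverage* is $|\bigcup_{j\in F}T_j|$.

The constraint $w\in\theta\mathcal K_j$ is linear in $(w,\theta)$, since we can multiply the constant terms of the inequalities by $\theta$. At $\theta=0$ it says only that $w\ge0$.

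### 2.3 The hardness assumption

Randomized ETH states that no randomized algorithm solves 3SAT in time $2^{o(\text{number of variables})}$. We use a standard consequence of the sparsification lemma and PCPs of quasi-linear length.

**Theorem 4 (Impagliazzo et al., 2001; Dinur, 2007).** *Assume randomized ETH. There are constants $c_0,\Delta,\gamma>0$ for which the following holds. Consider 3CNFs with $M$ clauses in which each variable occurs at most $\Delta$ times. No randomized algorithm running in time $2^{O(M/\log^{c_0}M)}$ distinguishes the satisfiable ones from those in which every assignment violates at least $\gamma M$ clauses.*

We call formulas of the second kind *far from satisfiable*.

## 3 The pricing algorithm for conditional and reference class regression

The algorithm first buys a vector $v$ that is useful to many terms at once. The dual solution assigns each term $j$ a price $g_j(i)$ on each coordinate $i$. Every point of $\mathcal K_j$ is expensive at these prices, while the total price on each coordinate is small. Consequently, the prices on some coordinate single out a small group of terms that contains a useful part of the optimum. We search that group with a linear program.

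**Algorithm 1: Priced Partial Cover**

*Input:* an instance of Definition 3, a coverage target $C$, a cost bound $W>0$, and $\eta$.

Let $A=\lceil N^{1/3}\rceil$, $L=\lceil\log N\rceil$ and $\rho_l=W/2^{l-1}$.

1. Put $v\gets0$. Let $J$ be the set of $j$ for which $\mathcal K_j$ contains a point of norm at most $W$.
2. For $l=1,\dots,L$, solve
$$\min\ \frac{A^2\rho_l}{W}\|w\|+\sum_{j\in J}\|w_j\|\quad\text{subject to}\quad v+w+w_j\ge z_j,\ \ z_j\in\mathcal K_j,\ \ w,w_j\ge0.$$
Let $g_j\ge0$ be optimal multipliers for the constraints $v+w+w_j\ge z_j$. Put $v\gets v+w$. Move each $j$ with $\|w_j\|>\rho_l/2$ from $J$ to a set $J_l$, and store its $w_j$ and $g_j$.
3. Put $F\gets J$ and $v\gets v+\sum_{j\in J}w_j$.
4. While $F$ covers fewer than $(1-\eta)C$ elements, let $U$ be the set of uncovered elements and do the following.
   - For each $l\le L$ and $i\le m$, compute
$$\mathrm{val}(l,i)=\max\sum_{e\in U}\min\Big\{1,\sum_{j\in J_l:\,e\in T_j}g_j(i)\theta_j\Big\}$$
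over $\theta\in[0,1]^{J_l}$ and $w\geq 0$ with $\|w\|\le W$ and $w\in\theta_j\mathcal K_j$ for all $j\in J_l$.
   - Choose $(l,i)$ maximizing $\mathrm{val}(l,i)/\rho_l$, with optimal solution $(\theta,w)$. Put $\tau=W/(A\rho_l)$.
   - Add every $j\in J_l$ with $\theta_j\ge\tau$ to $F$, and add $w/\tau$ to $v$.
   - Repeat $A$ times: add to $F$ a $j\in J_l$ that covers the most uncovered elements, and add $w_j$ to $v$.
5. Return $(F,v)$. If a pass through step 4 covers nothing, return INFEASIBLE instead.

**Theorem 5 (Conditional regression without sparsity).** *For every $p\ge1$ and $k\ge1$, conditional $\ell_p$ regression by rule sets can be solved in polynomial time with blow-up*
$$\alpha=O\big(n^{k/3}\log n\,\log(2/\eta)\big).$$

The proof rests on the following guarantee for Algorithm 1.

**Lemma 6.** *Suppose that some solution $(F^*,v^*)$ has coverage at least $C$ and cost at most $W$. Then Algorithm 1 returns, in polynomial time, a solution with coverage at least $(1-\eta)C$ and cost $O(N^{1/3}\log N\log(2/\eta))\,W$.*

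**Proof.** *The prices.* At the start of round $l$ of step 2, each $j\in J$ can be satisfied by adding to $v$ a vector of norm at most $\rho_l$. For $l=1$ this follows from step 1. For larger $l$ it follows from the rule for leaving $J$. The optimum of round $l$ is therefore at most $N\rho_l$, which gives $\|w\|\le AW$. It also follows that every optimal $w_j$ has norm at most $\rho_l$. Step 2 thus costs at most $LAW$, and step 3 costs at most $NW/2^L\le W$.

Dual feasibility gives
$$0\le g_j(i)\le1,\qquad \sum_{j\in J_l}g_j(i)\le A^2\rho_l/W.\tag{1}$$
The optimal $z_j$ minimizes $\langle g_j,z\rangle$ over $\mathcal K_j$. By complementary slackness,
$$\langle g_j,z_j\rangle=\langle g_j,v+w+w_j\rangle\ge\langle g_j,w_j\rangle=\|w_j\|.$$
Hence
$$\langle g_j,z\rangle\ge\rho_l/2\qquad\text{for all } j\in J_l\text{ and } z\in\mathcal K_j.\tag{2}$$

*A good pair $(l,i)$ exists.* Consider a pass through step 4, and let $G$ be $C$ minus the current coverage. Then $F^*$ covers at least $G$ elements of $U$. Assign each of these to one index of $F^*$ that covers it, and let $\kappa_j$ be the number assigned to $j$.

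Every index of $F^*$ survives step 1, and those left in $J$ were taken in step 3. So some $l$ has $\sum_{j\in J_l}\kappa_j\ge G/L$. Applying (2) to $v^*$ gives
$$\sum_iv_i^*\sum_{j\in J_l}\kappa_jg_j(i)\ge\frac{\rho_lG}{2L}.$$
Thus some $i$ has $\sum_{j\in J_l}\kappa_jg_j(i)\ge\rho_lG/(2LW)$. Take $w=v^*$ and let $\theta$ be the indicator of $F^*$. Since $g_j(i)\le1$, this shows that $\mathrm{val}(l,i)\ge\rho_lG/(2LW)$. The pair chosen by the algorithm satisfies the same inequality.

*Rounding.* If $\theta_j\ge\tau$, then $w/\tau\ge w/\theta_j\in\mathcal K_j$. Since $v$ only grows, $(F,v)$ remains a solution. The pass costs at most $W/\tau+A\rho_l=2A\rho_l$.

By (1), the weights $g_j(i)\theta_j$ of the indices with $\theta_j<\tau$ sum to at most $\tau A^2\rho_l/W=A$. Suppose that, before some greedy step, the pass has covered fewer than $\mathrm{val}/2$ elements. The elements still uncovered then contribute at least $\mathrm{val}/2$ to the objective, all through indices with $\theta_j<\tau$. One of those indices therefore covers at least $\mathrm{val}/(2A)$ new elements. After $A$ greedy steps, the pass has covered at least $\mathrm{val}/2$ elements.

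Each pass thus multiplies $G$ by at most $1-\rho_l/(4LW)$. We have $G>\eta C$ before the last pass, so the values $\rho_l$ over all passes sum to at most $4LW\ln(1/\eta)+W$. This gives the cost bound. Every pass covers a new element, which bounds the running time. ∎

**Proof of Theorem 5.** There are $N=O(n^k)$ terms. We use predictors in the box $[-b,b]^d$, so residuals have magnitude at most $B=b^2\sqrt d+b$. The loss of a rule set is at most $B^p$, and it is Lipschitz in the at most $Nd$ coefficients with a polynomially bounded constant.

Apply Hoeffding's inequality to a net of size $\exp(\tilde O(Nd))$. With probability $1-\delta$, a polynomial number $m$ of examples then estimates two quantities for all rule sets at once:

- the probability of the condition, to within $\eta\mu/8$;
- the unconditional expected loss, to within $\epsilon\mu$.

Let $\phi$ be a convex piecewise linear function with polynomially many pieces such that $|t|^p\le\phi(t)\le|t|^p+\epsilon$ on $[-B,B]$. Identify the term $T_j$ with the set of examples that it accepts, and put
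$$\mathcal K_j=\big\{v\ge0:\ \exists\,\vec a\in[-b,b]^d\ \ \forall i\in T_j,\ \ v_i\ge\phi(\langle\vec a,\vec y^{(i)}\rangle-z^{(i)})\big\}.$$
A solution $(F,v)$ supplies a predictor for each $j\in F$. The resulting rule set has total loss at most $\|v\|$ on the sample.

The promised rule set covers some number $C^*\ge(1-\eta/8)\mu m$ of examples, and it gives a solution of cost at most $4\epsilon C^*$. For each integer $C$ between $(1-\eta/8)\mu m$ and $m$, run Algorithm 1 with $W=4\epsilon C$ and slack $\eta/2$. Keep any output that meets the bounds of Lemma 6. The run with $C=C^*$ provides one.

The condition we keep has probability at least $(1-\eta/2)C/m-\eta\mu/8$. This is at least $(1-\eta)\mu$, and also at least $C/(3m)$. The unconditional loss is at most $O(N^{1/3}\log N\log(2/\eta))\,\epsilon C/m+\epsilon\mu$. Dividing by the probability proves the theorem. ∎

**Corollary 7 (Reference classes).** *The same blow-up is achievable in polynomial time for the reference class version.*

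**Proof.** The promised condition has a term that accepts $\vec x^*$. When $C=C^*$, the polyhedron of this term contains a point of norm at most $W$. In each run, find any such term and point and add them to $(F,v)$, discarding the run if there is none. ∎

## 4 The lower bound

**Theorem 8 (Optimality of the exponent).** *Assume randomized ETH, let $p=1$, and fix $\xi>0$. No polynomial-time algorithm has blow-up $n^{k/3-\xi}$ in either of these cases:*

- *(a) $k\ge1$ is any constant and the output is a rule set;*
- *(b) $k=1$ and the output is a rule list.*

*This holds even if the promised solution is a single predictor on a monotone $k$-DNF of probability $1-o(1)$, and the output only needs to have positive probability.*

We first turn a formula into a set system with $A^3$ *symbols*. For a satisfiable formula, $O(A)$ *labels* will support $A^2$ symbols. For a formula that is far from satisfiable, almost $A^2$ labels will be needed. We then express this gap through the $\ell_1$ loss.

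### 4.1 Checks, labels and symbols

Fix a small constant $\zeta>0$ and a formula as in Theorem 4, with $M$ large. Put
$$r=2\lceil6/\zeta\rceil,\qquad A=2^{\lceil\log^2M\rceil},\qquad \beta=\log^{-c_0-1}M,\qquad q=\lceil(3M)^{1/r}\rceil.$$
Note that $M=A^{o(1)}$. Let $\mathbb F$ be a prime field of size $Q\in[2rq,4rq]$, so that $Q^r=O(M)$. Place the variables at distinct points of $\{1,\dots,q\}^r\subseteq\mathbb F^r$.

- **Checks.** There are $r$ families of $A$ checks each. A check $u$ in family $\omega$ receives a random set $X_u\subseteq\mathbb F$ that contains each element independently with probability $\beta$. Its *view* is $V_u=\{x\in\mathbb F^r:x_\omega\in X_u\}$, a union of parallel hyperplanes. For a set $S$ of checks, write $V_S=\bigcap_{u\in S}V_u$.
- **Labels.** A label at $u$ is a function $V_u\to\mathbb F$ with three properties. On each hyperplane of the view, it is a polynomial of individual degree less than $q$. It is Boolean at the variables in the view. It satisfies every clause whose variables all lie in the view. Labels at different checks are regarded as distinct.
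- **Positions.** There are $A^2$ positions. Each consists of one uniformly random check from every family, with all choices independent.
- **Symbols.** Each position $P$ has an independent, uniformly random hash function $h_P$ from functions on $V_P$ to $[A]$. A symbol is a pair $(P,h)$ with $h\in[A]$. A label $\lambda$ at a check of $P$ *matches* the symbol $(P,h_P(\lambda|_{V_P}))$.

We also need the constants $\ell_0=2^{\lceil3000/\zeta\rceil}$ and $c=4r\ell_0$, and the parameters
$$t=\lceil\beta^{-3}\ln(4/\gamma)\rceil,\qquad \chi=\frac1{t^2\log M},\qquad s=\lceil\beta^{-c}\ln(2/\chi)\rceil.$$
Each of $t$, $1/\chi$, $s$ and $\log A$ is polylogarithmic in $M$.

**Lemma 9.** *With probability $1-o(1)$, all of the following hold.*

1. *The number of labels is $2^{O(M/\log^{c_0}M)}\le2^M$.*
2. *Any two checks lie together in at most $\log A$ positions.*
3. *For every set $H$ of at most $A^{1-\zeta}$ checks, at most $|H|$ positions have $r/2$ or more checks in $H$.*
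4. *For any pairwise disjoint sets $S_1,\dots,S_s$ of at most $c$ checks each, $\bigcup_iV_{S_i}$ misses at most a $\chi$ fraction of $\mathbb F^r$.*
5. *For any $t$ distinct checks, all but at most $\gamma M/2$ clauses lie within one of their views.*
6. *Let $\Lambda$ be a set of labels with at most $A^{1-\zeta}$ at each check. Then at most $M|\Lambda|$ symbols $(P,h)$ are matched by labels of $\Lambda$ with $r/2$ or more distinct restrictions to $V_P$.*
7. *Let $\Lambda$ be a set of labels at one check, and let $X$ be a set of symbols whose positions contain that check. Consider the pairs $(P,f)$ such that $f$ is the restriction to $V_P$ of a label in $\Lambda$ and $(P,h_P(f))\in X$. Their number is at most $6|\Lambda||X|/A+2M(|\Lambda|+|X|)$.*

**Proof.** (1) By a Chernoff bound, every $|X_u|$ is at most $2\beta Q$. Each check then has at most $Q^{2\beta Qq^{r-1}}=2^{O(\beta M\log M)}$ labels.

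(2) A given pair fails with probability at most $1/(\log A)!=A^{-\omega(1)}$.

(3) A position has $r/2$ or more checks in $H$ with probability at most $2^rA^{-\zeta r/2}\le A^{-5}$. The failure probability is therefore at most $\sum_{x\ge1}(rA)^xA^{2x}A^{-5x}=o(1)$.

(4) The expected fraction missed is at most $(1-\beta^c)^s\le\chi/2$. This fraction depends on at most $csQ$ independent bits, and each bit changes it by at most $1/Q$. McDiarmid's inequality bounds the failure probability by $\exp(-Q/\mathrm{polylog}\,M)$. There are only $\exp(\mathrm{polylog}\,M)$ choices of the sets, while $Q\ge M^{1/r}$.

(5) The expected number of clauses missed is at most $(1-\beta^3)^tM\le\gamma M/4$. Each of the $tQ$ relevant bits changes this number by at most $\Delta q^{r-1}=O(M/Q)$. Now argue as in (4).

For the last two properties, fix the views and positions so that (1) holds.

(6) At most $rA^{1-\zeta}$ restrictions occur at any position, and different symbols at one position must use different restrictions. So $x$ given symbols all have the stated property with probability at most $(rA^{-\zeta})^{xr/2}\le A^{-5x}$. Take $x=M|\Lambda|$. A union bound over the at most $A^{3x}$ sets of symbols and $2^{M|\Lambda|}$ sets of labels, summed over $|\Lambda|\ge1$, gives $o(1)$.

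(7) The count is a sum of independent indicators, with mean at most $|\Lambda||X|/A$. If $x$ is at least six times the mean, the count reaches $x$ with probability at most $2^{-x}$. There are at most $2^{M(|\Lambda|+|X|)}$ choices of $\Lambda$ and $X$ of given sizes, so a union bound applies. ∎

We assume these properties from now on.

Suppose that the formula is satisfiable. Interpolate a satisfying assignment by a polynomial of individual degree less than $q$. Its restrictions give one *honest* label at each check. The $r$ honest labels of a position all match the same symbol, which we also call honest.

### 4.2 Few labels support few symbols

An *agreement graph* is a loopless multigraph whose vertices are labels and whose edges carry positions, subject to two requirements:

- If an edge carries $P$, then the checks of both endpoints belong to $P$, and the endpoints agree on $V_P$.
- The edges at any one vertex carry distinct positions.

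**Lemma 10.** *Let $G$ be an agreement graph on at most $A^3$ vertices. Suppose that either*

- *(i) all vertices are labels at the same check, or*
- *(ii) the formula is far from satisfiable and every edge joins labels at different checks.*

*Then $G$ has at most $A^\zeta|V(G)|$ edges.*

**Proof.** Suppose not, and pass to a subgraph of minimum degree at least $A^\zeta$. Call two vertices *$\ell$-linked* if, for every set $Z$ of at most $cs$ checks that excludes their own checks, they are joined by a walk of length at most $\ell$ whose positions avoid $Z$.

*Linked labels nearly agree.* Let $\lambda$ at $u$ and $\lambda'$ at $u'$ be $4\ell_0$-linked. Choose $s$ walks between them one after another, each avoiding all checks of the earlier walks except $u$ and $u'$. Let $S_i$ be the set of checks other than $u,u'$ in the positions of the $i$th walk. These sets are disjoint, and each has size at most $c$.

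Agreement passes along each edge of a walk, so $\lambda=\lambda'$ on $V_u\cap V_{u'}\cap V_{S_i}$. By Lemma 9(4), the two labels disagree on at most $\chi Q^r$ points.

*Most walks have linked ends.* Let $v_0,v_1,\dots$ be the stationary random walk on $G$. Let $H_\ell$ be the conditional entropy $H(v_\ell\mid v_0)$, which lies in $[0,3\log A]$. By telescoping, some power of two $\ell\le\ell_0$ satisfies
$$H_{2\ell}-H_\ell\le\frac{\zeta\log A}{1000}.$$
Let $\pi$ be the first $\ell$ edges of the walk. The Markov property and stationarity give $I(\pi;v_{2\ell}\mid v_0)=H_{2\ell}-H_\ell$.

For each pair of vertices that is not $2\ell$-linked, fix a set $Z$ witnessing this, chosen symmetrically in the pair. For the other pairs let $Z$ be empty. Let $E$ be the event that a position on $\pi$ meets $Z(v_0,v_{2\ell})$. If the ends are not linked, then one half of the walk meets this set. By reversibility, the probability that they are not linked is at most $2\Pr[E]$.

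Now consider the law under which $\pi$ and $v_{2\ell}$ are independent given $v_0$. Until $\pi$ meets $Z$, its current check lies outside $Z$. By Lemma 9(2), at most $cs\log A$ of the available edges then meet $Z$. Under this law, $E$ therefore has probability at most $\ell cs\log A/A^\zeta\le A^{-\zeta/2}$. The data processing inequality for relative entropy gives
$$\Pr[E]\le\frac{I(\pi;v_{2\ell}\mid v_0)+1}{(\zeta/2)\log A}\le\frac1{500}+o(1).$$
So $v_0$ and $v_{2\ell}$ are $2\ell$-linked with probability at least $0.99$.

*Case (i).* We first find two distinct linked vertices. If two vertices are joined by more than $cs\log A$ parallel edges, they are linked by Lemma 9(2). Otherwise $\Pr[v_{2\ell}=v_0]\le cs\log A/A^\zeta=o(1)$, and the random walk supplies such a pair.

Every position in $G$ contains the common check $u$. Hence no set $S_i$ for this pair contains a check from the family $\omega$ of $u$, and membership in $\bigcup_iV_{S_i}$ does not depend on coordinate $\omega$. The two labels thus agree on at least a $1-\chi>1/2$ fraction of *each* hyperplane of $V_u$. On each hyperplane they have total degree less than $rq\le Q/2$. By the Schwartz–Zippel lemma they are equal, which is a contradiction.

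*Case (ii).* Given the midpoint $v_\ell$, the two ends of the walk are independent and have a common law $\nu$. Fix a midpoint for which they are linked with probability at least $0.99$. Every step changes the check, so Lemma 9(2) shows that the labels at any one check have $\nu$-mass at most $\log A/A^\zeta$.

Let $Y$ be the set of vertices that are $2\ell$-linked to a set of $\nu$-mass at least $0.9$. By Markov's inequality, $\nu(Y)\ge0.9$. So $Y$ contains $t$ labels at distinct checks.

Any two members of $Y$ are both linked to a set of mass at least $0.8$. For any set $Z$ of at most $cs$ checks, this set contains a label whose check is outside $Z$. Concatenating walks through that label shows that the two members are $4\ell$-linked.

Give each variable its value under the first of our $t$ labels whose view contains it, and an arbitrary value if there is none. A clause within one of the views is satisfied unless two of the labels disagree on one of its variables. By Lemma 9(5), the number of violated clauses is at most
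$$\gamma M/2+\Delta t^2\chi Q^r<\gamma M,$$
which is a contradiction. ∎

Let $\Lambda$ be a set of labels and $H$ a set of checks. We say that $(\Lambda,H)$ *supports* the symbol $(P,h)$ if, at every check in $P\setminus H$, some label of $\Lambda$ matches it.

**Lemma 11.** *Suppose that the formula is far from satisfiable. If $\sigma=|\Lambda|+A|H|$ is at most $A^{2-2\zeta}$, then $(\Lambda,H)$ supports at most $3A^\zeta\sigma$ symbols.*

**Proof.** Add to $H$ every check that has more than $A^{1-\zeta}$ labels in $\Lambda$, and delete those labels. Supported symbols remain supported, and now $|H|\le\sigma/A^{1-\zeta}\le A^{1-\zeta}$.

By Lemma 9(3), at most $A|H|\le A^\zeta\sigma$ symbols have $r/2$ or more checks in $H$. Set these aside, along with the at most $M\sigma$ symbols described in Lemma 9(6).

Each remaining supported symbol $(P,h)$ has matching labels at more than $r/2$ checks. These labels have fewer than $r/2$ distinct restrictions to $V_P$. So two of them, at different checks, agree on $V_P$. Join those two by an edge carrying $P$. A label matches only one symbol at each position, so the result is an agreement graph. By Lemma 10(ii), it has at most $A^\zeta\sigma$ edges. Since $M\le A^\zeta$, the lemma follows. ∎

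For rule lists we also need to know that a small set of symbols cannot be well matched by many labels. Put $R=A^{3\zeta}$.

**Lemma 12.** *Let $X$ be a set of at most $AR/24$ symbols whose positions contain the check $u$. Then at most $4M|X|/R$ labels at $u$ match $R$ or more symbols of $X$.*

**Proof.** The claimed bound is less than $A^3$, so it suffices to prove it for every set $\Lambda$ of at most $A^3$ such labels. There are at least $R|\Lambda|$ matches between $\Lambda$ and $X$. Group them by the position $P$ and the restriction of the label to $V_P$.

Within each group, pair up the labels, leaving at most one over. Join each pair by an edge carrying $P$. This is an agreement graph, so by Lemma 10(i) it has at most $A^\zeta|\Lambda|$ edges. There are therefore at least $(R-2A^\zeta)|\Lambda|$ groups.

By Lemma 9(7), there are at most $R|\Lambda|/4+2M(|\Lambda|+|X|)$ groups. Comparing the two bounds gives $R|\Lambda|/2\le2M|X|$. ∎

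### 4.3 The regression instances

**Proof of Theorem 8(a).** Use $k$ blocks of Boolean attributes. Each block has one attribute per symbol, so $n=kA^3$. Call a term *valid* if it consists of one positive literal from each block. We write such a term as $(j_1,\dots,j_k)$, where $j_l=(P_l,h_l)$.

There is one real attribute, with coefficient $a_\pi$, for each sequence $\pi$ of between $1$ and $k$ labels. For the empty sequence, $a_\emptyset$ denotes the constant $1$, which is supplied by the target $z$. We specify each example by its Boolean attributes and its residual. There are four kinds.

- **Private.** Take a valid term, a number $0\le l<k$, a sequence $\pi$ of $l$ labels matching $j_1,\dots,j_l$ respectively, and a check $u\in P_{l+1}$. The example has only the $k$ attributes of the term set to one. Its residual is $a_\pi-\sum_\lambda a_{\pi\lambda}$, where $\lambda$ ranges over the labels at $u$ that match $j_{l+1}$.
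- **Shared.** For each sequence $\pi=(\lambda_1,\dots,\lambda_k)$, there is an example whose block $l$ indicates the symbols matched by $\lambda_l$. Its residual is $a_\pi$.
- **Penalty.** For each satisfiable invalid term, there are $A^{2k}$ copies of an example with only the positive literals of that term set to one, and with $\vec y=0$ and $z=1$. Some block is all zero, so no valid term fires on it.
- **Bulk.** Let $m_0$ be the number of examples so far. For each tuple $(P_1,\dots,P_k)$, there are $m_0$ copies of an example whose block $l$ indicates all symbols at $P_l$, with $\vec y=0$ and $z=0$.

The distribution is uniform on these examples, and we take $b=\sqrt d$.

*Satisfiable formulas.* Take all tuples of honest symbols as terms. Set $a_\pi=1$ if every label in $\pi$ is honest, and $a_\pi=0$ otherwise. This condition covers all bulk examples, so it has probability $1-o(1)$. On the covered examples, loss occurs only at the at most $(rA)^k$ shared examples made of honest labels. The conditional loss is therefore at most
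$$\epsilon=\frac{r^k}{A^km_0}.$$

*Formulas that are far from satisfiable.* By Lemma 11, the symbols supported by $(\Lambda,\emptyset)$ occupy at most $A^{2\zeta}|\Lambda|$ positions. This also holds, trivially, when $|\Lambda|>A^{2-2\zeta}$.

We need a fractional form of this fact. For a nonnegative function $v$ on labels, define
$$\hat v(P)=\max_h\ \min_{u\in P}\ \sum_{\lambda\text{ at }u\text{ matching }(P,h)}v(\lambda).$$
Suppose that $x$ positions have $\hat v(P)\ge\tau>0$, and take a maximizing symbol at each. Then $v/\tau$ fractionally meets the $rx$ requirements for supporting these symbols. By the integrality gap of set cover, $O(\log A)\|v\|/\tau$ labels meet them integrally. Hence $\tau\le O(A^{2\zeta}\log A)\|v\|/x$. Summing over the values of $\hat v$ in decreasing order gives
$$\|\hat v\|\le A^{3\zeta}\|v\|.\tag{3}$$

Consider a nonempty rule set whose terms are all valid. Let $v_k(\lambda_1,\dots,\lambda_k)$ be its loss on the corresponding shared example. For $l=k,\dots,1$, define $v_{l-1}(\lambda_1,\dots,\lambda_{l-1},P_l,\dots,P_k)$ by applying the map $v\mapsto\hat v$ to the $l$th argument of $v_l$, with the other arguments fixed. By (3),
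$$\|v_0\|\le A^{3k\zeta}\|v_k\|.$$

Fix a rule with term $(j_1,\dots,j_k)$ and predictor $\vec a$. Let $e(\pi)$ be its total loss on those of its private examples whose sequence equals or extends $\pi$. We claim that every $\pi$ of length $l$ matching $j_1,\dots,j_l$ satisfies
$$|a_\pi|\le v_l(\pi,P_{l+1},\dots,P_k)+e(\pi).$$
For $l=k$, this holds because the rule fires on the shared example $\pi$. For $l<k$ and any $u\in P_{l+1}$, the triangle inequality bounds $|a_\pi|$ by $\sum_\lambda|a_{\pi\lambda}|$ plus the loss on the private example for $\pi$ and $u$. Apply the claim to each $\pi\lambda$, and then minimize over $u$.

At $l=0$, the claim reads $1\le v_0(P_1,\dots,P_k)+e(\emptyset)$. Suppose that the rules use $x$ distinct tuples of positions. Summing over one rule for each tuple shows that the total loss is at least $xA^{-3k\zeta}$. The condition covers at most $(x+1)m_0\le2xm_0$ examples, so the conditional loss is at least
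$$\frac{A^{-3k\zeta}}{2m_0}.\tag{4}$$
A rule set with a satisfiable invalid term has total loss at least $A^{2k}$, on at most $2A^{2k}m_0$ examples. It therefore also satisfies (4).

*Conclusion.* The ratio of (4) to $\epsilon$ is $\Omega(A^{k-3k\zeta})=\Omega(n^{k/3-k\zeta})$. This exceeds $n^{k/3-\xi}$ when $\zeta$ is small enough.

By Lemma 9(1), in time $2^{O(M/\log^{c_0}M)}$ we can build the instance, run the supposed learner with $\mu=1/2$, and compute the conditional loss of its output exactly. We accept if the condition has positive probability and its conditional loss is below (4). This contradicts Theorem 4. ∎

In a rule list, a rule pays nothing for the examples that earlier rules have covered. We counter this by splitting each shared example into overlapping pieces.

**Proof of Theorem 8(b).** Let $k=1$ and $c'=\lceil1/\zeta\rceil$. Let $Q'$ be a prime in $[c'R,2c'R]$. Since $(Q')^{c'}\ge A^2$, we can give the positions distinct polynomials $\varphi_P$ of degree less than $c'$ over $\mathbb F_{Q'}$.

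Replace the shared example for $\lambda$ by one example for each $(x,x')\in\mathbb F_{Q'}^2$. Its attributes indicate the symbols $(P,h)$ that are matched by $\lambda$ and satisfy $\varphi_P(x)=x'$. Its residual is still $a_\lambda$. Define the other examples and $m_0$ as before. For a satisfiable formula, the same solution has conditional loss at most
$$\epsilon=\frac{r(Q')^2}{Am_0}=O\Big(\frac{A^{6\zeta-1}}{m_0}\Big).$$

Now let the formula be far from satisfiable. Invalid terms are handled as in part (a), so consider a list of $f\geq 1$ distinct valid terms. Let $F$ consist of its first $\min\{f,\lfloor A^{2-2\zeta}\rfloor\}$ symbols.

Let $H$ be the set of checks that lie in the positions of more than $AR/24$ symbols of $F$. Let $\Lambda$ be the set of labels at the other checks that match at least $R$ symbols of $F$. Each symbol has $r$ checks, so Lemma 12 gives
$$|\Lambda|+A|H|\le\frac{r(4M+24)}R\,|F|.$$
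By Lemma 11, $(\Lambda,H)$ supports at most $|F|/2$ symbols.

Take an unsupported symbol $j=(P,h)\in F$. At some check $u\in P$, every label $\lambda$ that matches $j$ matches fewer than $R$ symbols of $F$. The other symbols matched by $\lambda$ lie at other positions, and each of their polynomials agrees with $\varphi_P$ at fewer than $c'$ points. Since $Q'\ge c'R$, there is a shared example for $\lambda$ on which $j$ is the only term of $F$ that fires.

Because $F$ is a prefix of the list, the rule for $j$ makes the prediction on all of these examples. It also makes the prediction on its private example for $u$. So this rule pays at least
$$\Big|1-\sum_\lambda a_\lambda\Big|+\sum_\lambda|a_\lambda|\ge1.$$

The total loss is therefore at least $|F|/2$. The list covers at most $2\min\{f,A^2\}m_0$ examples, so its conditional loss is $\Omega(A^{-2\zeta}/m_0)$. The gap is $\Omega(A^{1-8\zeta})$ with $n=A^3$, and we conclude as in part (a). ∎

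The same arguments apply to monotone circuits. Depth-four MMSA asks for a satisfying assignment of minimum weight for a monotone AND–OR–AND–OR circuit.

**Corollary 13.** *For circuits of size $S$ with $N$ AND gates, depth-four MMSA has a polynomial-time $O(N^{1/3}\log^3S)$-approximation. Under randomized ETH, it has no polynomial-time $N^{1/3-\xi}\,\mathrm{polylog}(S)$-approximation for any fixed $\xi>0$.*

**Proof.** For the algorithm, let the ground set consist of the $C$ upper OR gates. For each lower AND gate $j$, let $T_j$ be the set of OR gates that it feeds. Let $\mathcal K_j$ consist of the nonnegative weightings of the variables that give total weight at least one to each OR gate below $j$. Apply Lemma 6 with $\eta=1/(2C)$, trying each integer $W\le S$. Then round the resulting fractional set cover greedily.

For the lower bound, use the labels as variables. The circuit states that every position has a symbol that is matched by a chosen label at each of its checks. It has $A^3+1$ AND gates, and $\log S=A^{o(1)}$. Its optimum is at most $rA$ if the formula is satisfiable. By Lemma 11, the optimum is at least $A^{2-2\zeta}$ if the formula is far from satisfiable. ∎

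## 5 Directions for future work

First, our lower bound is specific to $p=1$. For larger $p$, a rule can reduce its loss by spreading its coefficients over many labels, so we have not determined the best exponent for squared loss.

Second, the hard instances have dimension superpolynomial in $n$ and predictors of growing sparsity. They do not settle the exponent for constant sparsity, or for Red-Blue Set Cover.

Finally, the bound for rule lists is proved only for $k=1$, and we prove no lower bound for learners that may combine their rules arbitrarily. Whether such learners can achieve blow-up $n^\xi$ for every $\xi>0$ is not resolved here.
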